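# Tight Worst-Case Bounds on the Chvátal Rank of Hop Constrained Chain Formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Grötschel and Stephan classified the 0/1-facets of the dominant of the hop constrained chain polytope and found further facets with small coefficients. We determine how many rounds of Chvátal–Gomory cuts can separate such inequalities from a complete description. Let $k\ge4$ be the hop limit, and let $m$ be at least a sufficiently large constant times $k$. Over digraphs with at most $m$ arcs, the largest Chvátal rank of the 0/1-relaxation of the dominant is $\Theta(km)$. The lower bound is attained on an explicit acyclic digraph. It holds for every relaxation in the arc space with integer coefficients up to $2^{\gamma m}$, for a constant $\gamma>0$, and for $k\ge5$ it also covers relaxations of the polytope itself. In particular, flow conservation, nonnegativity, and one cardinality constraint can define a polytope of quadratic Chvátal rank. On the complete digraph with $n$ nodes, the 0/1-relaxation has rank $\Theta(n)$ for each fixed $k\ge4$.

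## 1 Introduction

Let $D=(V,A)$ be a digraph without parallel arcs, with $m$ arcs and distinct nodes $s,t$. An $(s,t)$-chain may repeat nodes and arcs, whereas a path may not. We call an $(s,t)$-chain or $(s,t)$-path *short* if it has at most $k$ arcs, and we assume that one exists. The convex hulls of the incidence vectors of short chains and short paths are denoted by $\mathcal C^{\le k}(D)$ and $\mathcal P^{\le k}(D)$. They have the same dominant
$$\operatorname{dmt}(D):=\mathcal C^{\le k}(D)+\mathbb R^A_+ .$$
As in [10], $D_n$ is the complete digraph with loops on $\{s,t,1,\dots,n\}$, without $(s,t)$ and without arcs entering $s$ or leaving $t$.

Dynamic programming yields compact extended formulations of the chain polytope and the dominant, and projections of such formulations are studied in [4, 6, 10]. Our starting point is the following result on the cut inequalities and the jump inequalities of [5, 7].

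**Fact 1** (Grötschel and Stephan [10]). *The nontrivial 0/1-facets of $\operatorname{dmt}(D_n)$ are induced by the cut and 1-jump inequalities. Further facets are induced by the shifting inequalities, which include all $r$-jump inequalities.*

The same paper classifies the $t$-rooted $0/\pm1$-facets of $\mathcal C^{\le k}(D_n)$ and converts shifting inequalities into facets of this polytope. All these inequalities have integer coefficients of absolute value at most $n$. We ask how far they, or any other inequalities with moderate coefficients, are from a complete description.

Our measure is the Chvátal rank [2]. The *closure* $Q^{(1)}$ of a rational polyhedron $Q$ is defined by all inequalities $c^Tx\ge\lceil\delta\rceil$ such that $c$ is integral and $c^Tx\ge\delta$ is valid for $Q$. We write $Q^{(j)}$ for the $j$th closure. The *rank* of $Q$ is the least $j$ for which $Q^{(j)}$ is the integer hull of $Q$.

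Two relaxations are of particular interest. The *0/1-relaxation* is
$$\mathcal J(D):=\{x\ge0:\ x(F)\ge1\text{ for all }F\subseteq A\text{ that meet every short path}\}.$$
Its integer hull is $\operatorname{dmt}(D)$. Breadth-first search in $D-F$ shows that every such $F$ contains a cut or a 1-jump. Thus $\mathcal J(D_n)$ is determined by nonnegativity and the 0/1-facets of Fact 1. For acyclic $D$, the *flow relaxation* $\mathcal F(D)$ consists of the nonnegative unit $(s,t)$-flows with $x(A)\le k$. Its integer hull is $\mathcal C^{\le k}(D)=\mathcal P^{\le k}(D)$.

For arbitrary polytopes in $[0,1]^m$, the upper bounds of Bockmayr et al. [1] and Eisenbrand and Schulz [9] were recently improved to the optimal order.

**Fact 2** (Rothvoß and Sanità [12]; Del Pia [8]). *The largest rank of a polytope in $[0,1]^m$ is $\Omega(m^2)$ by [12] and $O(m^2)$ by [8].*

The example in [12] is built for the purpose: it is the convex hull of a semi-random knapsack polytope and one fractional point. We know of no earlier rank bounds specific to hop constrained chains. For suitable absolute constants $C,\gamma>0$ and all $k\ge4$, we prove the following.

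(i) For $m\ge Ck$ there is an explicit acyclic digraph with at most $m$ arcs on which every relaxation of the dominant with integer coefficients of absolute value at most $2^{\gamma m}$ needs more than $\gamma km$ rounds to reach it. For $k\ge5$ the same holds for the chain and path polytopes.

(ii) The rank of $\mathcal J(D)$, and for acyclic $D$ that of $\mathcal F(D)$, is $O(km)$. Hence (i) is best possible in both parameters.

(iii) A valid inequality for the dominant with integer coefficients and right-hand side $r\ge2$ follows from $\mathcal J(D)$ in $O(k\log r)$ rounds. This order is best possible for $r\ge k^C$.

(iv) For fixed $k$, the rank of $\mathcal J(D_n)$ is $\Theta(n)$. It remains $\Theta(n)$ when all shifting inequalities are added.

Several of our tools have earlier sources. Following a fractional point through successive closures goes back to Chvátal, Cook, and Hartmann [3], and Lemma 2.1 is a variant of the argument in [12]. Encoding linear equations by several commodities goes back to Itai [11]. The upper bounds use scaling and induction over faces as in [1, 3, 9], together with Dirichlet's pigeonhole argument. For $k$ of order $m$, the bound in (ii) has the order already obtained in [8], and we claim no priority for the general tools in Section 2.3. Our contributions are the construction for (i), in which rounding errors accumulate over $\Omega(k)$ arcs of an average path, and the replacement of one factor $m$ by $k$ in (ii).

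Section 2 collects the tools, Section 3 proves the main results, and Section 4 discusses their limits.

## 2 Chvátal closures and preliminary results

### 2.1 Following a ray

Given a finite set $X\subseteq\mathbb Z^A$, a point $x^*\in\operatorname{conv}X$, and a vector $d\in\mathbb Z^A$, define
$$\operatorname{sl}(c):=c^Tx^*-\min_{x\in X}c^Tx,\qquad \rho(c):=-c^Td .$$
For $S,R,\theta>0$ we consider the condition
$$\operatorname{sl}(c)\ge\min\{\theta\rho(c),S\}\quad\text{for all }c\in\mathbb Z^A\text{ with }0<\rho(c)\le R. \tag{1}$$

**Lemma 2.1** (cf. [12]). *Assume (1). Let $Q\supseteq X$ be a rational polyhedron containing $x^*+\varepsilon d$, where $0<\varepsilon\le\theta$. Put $\varepsilon_j:=\varepsilon(1+1/S)^{-j}$. If $\varepsilon_j\ge S/R$, then $x^*+\varepsilon_jd\in Q^{(j)}$.*

*Proof.* We use induction on $j$. Let $c$ be integral and let $c^Tx\ge\delta$ be valid for $Q^{(j-1)}$. All points of $X$ satisfy $c^Tx\ge\lceil\delta\rceil$. Hence so does $x^*+\varepsilon_jd$ whenever $\varepsilon_j\rho(c)\le\operatorname{sl}(c)$. This covers $\rho(c)\le0$ and, by (1), also $0<\rho(c)\le S/\varepsilon_j$. In the remaining case, $\varepsilon_{j-1}-\varepsilon_j=\varepsilon_j/S$ gives
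$$c^T(x^*+\varepsilon_jd)=c^T(x^*+\varepsilon_{j-1}d)+\varepsilon_j\rho(c)/S\ge\delta+1.\qquad\square$$

### 2.2 A linear system that resists rounding

Let $M\ge20$. We use unknowns $o_j,z_j,y_j,u_j,v_j$ for $0\le j<M$ and unknowns $o_M,z_M$. The symbol $y_M$ is another name for $o_M$. The equations of *step* $j$, for $0\le j<M$, are
$$z_{j+1}-o_{j+1}=z_j-o_j,\qquad u_j-y_j=y_j-o_j,\qquad y_{j+1}-o_{j+1}=v_j-o_j, \tag{2}$$
$$v_j-u_j=y_j-o_j, \tag{3a}$$
$$v_j-u_j=y_j-z_j. \tag{3b}$$
Each has the form $p-q=p'-q'$, where $p',q'$ have index $j$ and $p,q$ have a common index $j$ or $j+1$.

For $b\in\{0,1\}^M$, the system $\Sigma_b$ contains, for every $j$, the equations (2), together with (3a) if $b_j=0$ and (3b) if $b_j=1$. In terms of $\rho_j:=z_j-o_j$ and $\eta_j:=y_j-o_j$, it implies
$$\rho_{j+1}=\rho_j,\qquad \eta_{j+1}=3\eta_j-b_j\rho_j,\qquad \eta_M=0 .$$
It has a real solution $\xi^*$ with all values in $[0,1]$, namely
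$$o_j=0,\quad z_j=1,\quad y_j=\sum_{i\ge j}b_i3^{j-1-i},\quad u_j=2y_j,\quad v_j=y_{j+1}.$$
For any assignment $\xi$, let $\operatorname{res}(\xi)$ be the sum of the absolute errors in the $4M$ equations of $\Sigma_b$.

**Lemma 2.2.** *There is $b\in\{0,1\}^M$ such that every integer assignment $\xi$ with $1\le\rho_0\le2^{M/4}$ satisfies $\operatorname{res}(\xi)>\min\{\rho_0/4,M/20\}$.*

*Proof.* Suppose that $\xi$ violates the assertion for $b$. Write
$$\rho_{j+1}=\rho_j+f_j,\qquad \eta_{j+1}=3\eta_j-b_j\rho_j+g_j .$$
Then $(f,g)\in\mathbb Z^{2M}$ and $\|(f,g)\|_1\le\operatorname{res}(\xi)$. Thus every $\rho_j$ lies in $[\frac34\rho_0,\frac54\rho_0]$. Since $\eta_M=0$,
$$\eta_0=\sum_j3^{-j-1}(b_j\rho_j-g_j),$$
and in particular $|\eta_0|<\rho_0$.

The tuple $(\rho_0,\eta_0,f,g)$ determines $b$. Indeed, it determines all $\rho_j$. If two vectors $b$ with the same tuple first differed at position $j$, we would obtain $\rho_j\le\sum_{i>j}3^{j-i}\rho_i\le\frac58\rho_0$, a contradiction.

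There are at most $2^{1+M/2}$ pairs $(\rho_0,\eta_0)$. The number of possible vectors $(f,g)$ is at most
$$\sum_{h\in\mathbb Z^{2M}}32^{M/20-\|h\|_1}=2^{M/4}(33/31)^{2M}\le2^{0.44M}.$$
So the assertion fails for at most $2^{1+0.94M}<2^M$ vectors $b$. $\square$

### 2.3 Deriving covering inequalities

A *covering inequality* is an inequality $c^Tx\ge r$ that is valid for $\operatorname{dmt}(D)$ and has $c\in\mathbb Z^A_+$ and $r\in\mathbb Z$. Its *depth* is the least $j$ such that it is valid for $\mathcal J(D)^{(j)}$. The depth is 0 if $r\le1$.

For $U\subseteq A$, let $c_U$ be obtained from $c$ by setting the entries in $U$ to zero. The *$U$-restriction* $c_U^Tx\ge r-c(U)$ results from substituting $x_a=1$ for $a\in U$. It is again a covering inequality.

**Lemma 2.3.** *Let $w^Tx\ge\beta$ be a covering inequality and $Q\subseteq\mathcal J(D)$ a rational polyhedron. Suppose that $Q$ satisfies $w^Tx\ge\beta-1$ and, for each $a$ with $w_a>0$, the $\{a\}$-restriction of $w^Tx\ge\beta$. Then $Q^{(2)}$ satisfies $w^Tx\ge\beta$.*

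*Proof.* We may assume $\beta\ge2$, so that $\|w\|_1\ge2$. Combine $w^Tx\ge\beta-1$ and the $\{a\}$-restriction with weights $1-1/w_a$ and $1/w_a$. This gives $w^Tx-x_a\ge\beta-2+1/w_a$. Hence $Q^{(1)}$ satisfies $w^Tx-x_a\ge\beta-1$. Summing these inequalities with weights $w_a$ yields
$$w^Tx\ge(\beta-1)\frac{\|w\|_1}{\|w\|_1-1}>\beta-1 .$$
One more rounding proves the claim. $\square$

A *derivation of length $L$* is a sequence $\Pi_0=\emptyset,\Pi_1,\dots,\Pi_L$ of systems of covering inequalities with the following property: for each member $w^Tx\ge\beta$ of $\Pi_j$, the inequality $w^Tx\ge\beta-1$ is implied by $\Pi_{j-1}$ and $x\ge0$.

**Lemma 2.4.** *All members of $\Pi_L$ have depth at most $2(L+m)$.*

*Proof.* The implications in a derivation survive the substitution $x_a=1$, $a\in U$. Induction on $j+m-|U|$, with Lemma 2.3 as the inductive step, therefore shows that the $U$-restrictions of the members of $\Pi_j$ have depth at most $2(j+m-|U|)$. $\square$

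**Lemma 2.5.** *Let $\sigma\in\mathbb R^m$. For $i\ge0$, let $\delta_i$ be the minimum, over real $\tau\in[8^i,2\cdot8^i]$, of the $\ell_\infty$-distance from $\tau\sigma$ to $\mathbb Z^m$. Then $\sum_i\delta_i\le3m$.*

*Proof.* Let $h\ge2$, and let $I$ be a finite set of indices with $\delta_i>2^{-h}$. Consider the $2^{|I|}$ subset sums $\tau$ of the numbers $\frac32\cdot8^i$, $i\in I$. Two of them differ by an element of $[8^i,2\cdot8^i]$, where $i$ is the largest index at which the subsets differ.

Divide $[0,1)^m$ into boxes of side $2^{-h}$. The points $\tau\sigma\bmod1$ then lie in distinct boxes, so $|I|\le hm$. Since all $\delta_i\le\frac12$, it follows that $\sum_i\delta_i\le\sum_{h\ge2}2^{1-h}hm=3m$. $\square$

## 3 Main results

### 3.1 The construction

Put $\kappa:=10^{-6}$ and $r^*:=k^3+k$. Containment of digraphs is understood to preserve $s$ and $t$.

**Proposition 3.1.** *Let $k\ge4$ and $M\ge\max\{k,20\}$. There is an explicit acyclic digraph $H(k,M)$ with $O(M)$ nodes and arcs such that every digraph $D\supseteq H(k,M)$ admits $X,x^*,d$ as in Section 2.1 with the following properties.*

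(a) *We have $X\subseteq\operatorname{dmt}(D)$, $x^*(A)\le k+1$, and $\|d\|_1\le4k$. If $k\ge5$, then $X$ consists of incidence vectors of short paths.*

(b) *Condition (1) holds with $S=\kappa k$, $\theta=\kappa k/M$, and $R=2^{M/4-1}$.*

(c) *There is a real vector $c^*\ge0$ with $\rho(c^*)\ge1$ such that $c^{*T}x\ge r^*$ is valid for $\operatorname{dmt}(D)$ and tight at $x^*$.*

*Proof for $k\ge5$.* We first build a network of *links*, which will later be subdivided into arcs. Each link carries one or two of the colors $+1,0,-1$, also written $+,0,-$. It is called *private* or *shared*, respectively. For a function $g$ on the nodes, $\Delta g$ denotes its increase along a link.

**Step 1: Gadgets.** Each unknown of Section 2.2 becomes a node, called a *register*, with colors $\{+,0\}$. For each of the $5M$ equations $p-q=p'-q'$ in (2), (3a), and (3b), we add a *gadget*. It has two new registers $Y,Y'$ with colors $\{0,-\}$, two new registers $Z,Z'$ with colors $\{+,-\}$, and four new nodes called *forks*. Every fork sends shared links to three registers:
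$$f_1\to p,Y,Z;\qquad f_2\to q,Y',Z;\qquad f_3\to p',Y,Z';\qquad f_4\to q',Y',Z'.$$
A shared link has the colors of its head. The forks represent the equations
$$p+Y=Z,\qquad q+Y'=Z,\qquad p'+Y=Z',\qquad q'+Y'=Z'. \tag{4}$$
Adding them with signs $+,-,-,+$ gives $p-q=p'-q'$.

**Step 2: Private links.** Each fork gets one entering *ramp* of each color, and each register gets one leaving ramp of each of its two colors. We now specify their other ends, an integer *excess* $e$ on the links, and a function $T$ on the nodes. Shared links have excess 0.

*Case $5\le k\le17$.* Put $K:=1$. Entering ramps of color $i$ start at $s$ and have excess $i$. Leaving ramps of color $i$ end at $t$ and have excess $-i$. Let $T$ be $0$ at $s$, $k-3$ at forks, $k-2$ at registers, and $k$ at $t$.

*Case $k\ge18$.* Put $K:=\lfloor(k-14)/4\rfloor$ and $N:=K+3$. Give the index $j\in\{0,\dots,M\}$ the level
$$\ell(j):=2+\lfloor jK/(M+1)\rfloor\in\{2,\dots,K+1\}.$$
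Levels of consecutive indices differ by at most 1, and each level contains at most $2M/K$ indices.

For each color $i$, add a *lane* $(s,h^i_0,h^i_1,\dots,h^i_N=t)$ of private links. Its first link is the *entry* of color $i$. Define $\alpha$ and $\beta$ on all nodes except $s$:

- At $h^i_\nu$, both equal $\nu$.
- At an unknown of index $j$, both equal $\ell(j)$.
- At the new nodes of a gadget of step $j$, both equal $\ell(j)$, except that $\alpha=\alpha(p)$ at $f_1,f_2,Z$.

The ramp of color $i$ entering a fork $f$ starts at $h^i_{\beta(f)-2}$. The ramp of color $i$ leaving a register $w$ ends at $h^i_{\alpha(w)+2}$. The increments are as follows.

| link | $\Delta\alpha$ | $\Delta\beta$ |
|---|---|---|
| shared, colors $+,0$ | $0$ | $0$ or $1$ |
| shared, colors $0,-$ | $-1$ or $0$ | $0$ |
| shared, colors $+,-$ | $0$ | $0$ |
| entering ramp | $2$ or $3$ | $2$ |
| leaving ramp | $2$ | $2$ or $3$ |
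| lane link other than an entry | $1$ | $1$ |

The entry of color $i$ has excess $-iN$. Any other private link has excess $\Delta\alpha$, $0$, or $-\Delta\beta$, according as its color is $+$, $0$, or $-$. Let $T(s):=3N-k$, let $T:=3\beta+2$ at registers, and let $T:=3\beta$ elsewhere.

In both cases $K\ge k/21$, $T(t)-T(s)=k$, and $\Delta T\ge1$ on all links. In particular, the network is acyclic. We obtain $H(k,M)$ by replacing each link by a path of $\Delta T+e$ arcs.

In the first case these lengths are positive, and they differ for parallel links. In the second case they are at least 2, because $k\ge4N+2$. So no parallel arcs arise. The entries have length at most $k$ and all other links have length at most 15, which gives $O(M)$ arcs. An $(s,t)$-path $P$ has $k+e(P)$ arcs, so it is short exactly if $e(P)\le0$.

**Step 3: Separating the colors.** A path is *monochromatic* if all its links carry a common color. We construct an integer link vector $c^0$ with $\|c^0\|_\infty\le k$ such that:

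(A) Monochromatic $(s,t)$-paths have $e(P)=c^0(P)=0$, and all other short paths have $c^0(P)\ge1$.

(B) For each $i\in\{+,0\}$, all paths of color $i$ from $s$ to $o_0$ or $z_0$ have the same $c^0$-length.

For $k\le17$, take $c^0:=-e$. A path whose ramps have colors $i$ and $i'$ has excess $i-i'$, and it is monochromatic exactly if $i=i'$. This gives (A), and (B) is immediate.

Let $k\ge18$, and write $P^\circ$ for an $(s,t)$-path $P$ without its entry. The sum of $\Delta\alpha-e$ over $P^\circ$ is $N-e(P^\circ)$. The summand is 0 on links carrying color $+$. On the other private links it is at least 1, and at least 2 if the link is a ramp. On a shared link with colors $0,-$ it is at least $-1$, and such a link is followed by a ramp of color $0$ or $-$.

Therefore $e(P^\circ)\le N$, with equality exactly if $P$ has color $+$. The same argument for $\Delta\beta+e$ gives $e(P^\circ)\ge-N$, with equality exactly if $P$ has color $-$.

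Let $c^0:=(2i-|i|)N$ on the entry of color $i$, and $c^0:=|e|-2e$ on all other links. If $P$ uses entry $i$, then $e(P)=e(P^\circ)-iN$ and
$$c^0(P)=\sum_{a\in P^\circ}|e_a|-|i|N-2e(P).$$
Both quantities vanish for monochromatic paths. Now let $P$ be short.

- If $i=-$, then $e(P^\circ)\le-N$, so $P$ is monochromatic.
- If $i=+$, then $c^0(P)\ge-e(P)$. This is positive unless $P$ is monochromatic.
- If $i=0$, then $c^0(P)>0$ unless $P$ avoids all private links of colors $\pm$. In that event it avoids the registers with colors $+,-$, and so it has color 0.

This proves (A). The lengths in (B) are $N-\ell(0)$ for $i=+$ and 0 for $i=0$.

**Step 4: The point and the direction.** Fix $b$ as in Lemma 2.2. Discard the gadgets of equations outside $\Sigma_b$, together with their ramps. Let $G_i$ consist of the remaining links that carry color $i$. Let $X$ be the set of incidence vectors in $\mathbb R^A$ of the $(s,t)$-paths in $G_+$, $G_0$, and $G_-$.

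There is a family $\mathcal W$ of at most $1000M/K$ of these paths such that, for each $i$, every link of $G_i$ lies on a member of color $i$. For $k\le17$, take all $96M$ paths.

For $k\ge18$, call an entering ramp, a shared link, and a leaving ramp that are consecutive and have a common color a *detour*. Each gadget has eight detours per color, so each level has at most $64M/K$ per color. A detour of level $\nu$ leaves its lane at position $\nu-2$ and returns by position $\nu+3$. Hence detours of one color whose levels are distinct and congruent modulo 5 fit on one path. Thus $3\cdot5\cdot64M/K$ paths cover all detours, and we add the three lanes.

Let $x^*$ be the average of the incidence vectors of $\mathcal W$. For $i\in\{+,0\}$, choose paths $W^i_z$ and $W^i_o$ in $G_i$ from $s$ to $z_0$ and $o_0$. Define $d$ by
$$\rho(c)=-c^Td:=c(W^+_z)-c(W^0_z)-c(W^+_o)+c(W^0_o).$$
Each of these four paths extends to a short path, so (a) holds.

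**Step 5: Proof of (b).** Let $c\in\mathbb Z^A$ with $0<\rho(c)\le R$. Give each link the total cost of its arcs, and let $\pi^i(w)$ be the distance from $s$ to $w$ in $G_i$. The reduced costs $c-\Delta\pi^i$ on $G_i$ are nonnegative integers. Let $E$ be their sum over all colors and links.

The cost of an $(s,t)$-path in $G_i$ is $\pi^i(t)$ plus its reduced costs, and $\pi^i(t)\ge\min_{x\in X}c^Tx$. By the covering property of $\mathcal W$,
$$\operatorname{sl}(c)\ge\frac{E}{|\mathcal W|}\ge\frac{kE}{21000M}. \tag{5}$$

At a register $w$ with colors $i>i'$, put $\xi(w):=\pi^i(w)-\pi^{i'}(w)\in\mathbb Z$. At a fork we have the identity
$$(\pi^+-\pi^0)+(\pi^0-\pi^-)=\pi^+-\pi^- .$$
So $\xi$ violates the equation (4) of this fork by at most the sum of the six reduced costs on its three outgoing links. Consequently $\operatorname{res}(\xi)\le E$.

The cost of each path $W^i_z$ or $W^i_o$ exceeds the corresponding distance by at most the total reduced cost of $G_i$. Hence $\rho_0=\xi(z_0)-\xi(o_0)$ satisfies $|\rho_0-\rho(c)|\le E$.

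Suppose that $E\le\min\{\rho(c)/5,M/20\}$. Then $1\le\rho_0\le2^{M/4}$ and $\operatorname{res}(\xi)\le\min\{\rho_0/4,M/20\}$, contrary to Lemma 2.2. So $E>\min\{\rho(c)/5,M/20\}$, and (5) gives (b).

**Step 6: Proof of (c).** Extend $\xi^*$ to the remaining gadgets by $Y=0$, $Y'=p-q$, $Z=p$, and $Z'=p'$. This solves (4). Define potentials $\varphi^i$ on $G_i$, with all unspecified values equal to 0:

- $\varphi^+:=\xi^*$ at registers that carry color $+$.
- $\varphi^-:=-\xi^*$ at registers with colors $0,-$.
- At a fork, $\varphi^+$ is copied from its register with colors $+,0$, and $\varphi^-$ from its register with colors $0,-$.

By (4), the two values $\Delta\varphi^i$ agree on every shared link. Thus $c^1:=\Delta\varphi^i$ is well defined. It satisfies $\|c^1\|_\infty\le1$ and $\rho(c^1)=1$, and it sums to zero along monochromatic $(s,t)$-paths. Put
$$c^*:=c^1+kc^0+(k^2+1)\Delta T\ \ge0 .$$
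Place this value on the first arc of each remaining link and 0 on its other arcs. Give all other arcs of $D$ the value $r^*$.

A short path has at most $k$ links. By (A), it therefore has cost at least $r^*$, with equality for the paths in $X$. Finally, $\rho(c^0)=0$ by (B), and $\rho(\Delta T)=0$. Hence $\rho(c^*)=1$. $\square$

*Proof for $k=4$.* For each unknown $p$, take a path $B_p=(s,p^1,p^2,p^3,t)$. Each of the $5M$ equations can be written as $p-q=p'-q'$ in four ways, by exchanging the sides or negating both. For each way, add two nodes $f,f'$ and the arcs
$$(s,f),\ (f,f'),\ (f',t),\qquad (q^1,f),\ (f,p^2),\ (q'^2,f'),\ (f',p'^3).$$
The resulting digraph $H(4,M)$ is acyclic and has $O(M)$ arcs. Call the last four arcs in this list, and the two middle arcs of every $B_p$, *free*.

Fix $b$ as in Lemma 2.2. For each equation of $\Sigma_b$, select one form in which $\xi^*(q)$ is smallest among the four values. Then $\xi^*(p')\ge\max\{\xi^*(p),\xi^*(q')\}$. On the paths $B_p$ and the selected gadgets, give the free arcs cost 0 and the other arcs the following costs.

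| $(s,p^1)$ | $(p^3,t)$ | $(s,f)$ | $(f,f')$ | $(f',t)$ |
|---|---|---|---|---|
| $\xi^*(p)$ | $1-\xi^*(p)$ | $\xi^*(p)$ | $\xi^*(p')-\xi^*(p)$ | $1-\xi^*(q')$ |

All remaining arcs of $D$ get cost 1. A short path that avoids them is a path $B_p$, or one of
$$P_1=(s,f,p^2,p^3,t),\qquad P_2=(s,q^1,f,f',t),$$
$$P_3=(s,f,f',p'^3,t),\qquad P_4=(s,q'^1,q'^2,f',t),$$
or a path $(s,f,p^2,\tilde f',t)$, where the gadget of $\tilde f'$ has $p$ in the role of $q'$, or a path $(s,f,f',t)$. The last type costs $1+\xi^*(p')-\xi^*(q')\ge1$, and all the others cost exactly 1. Let $c^*$ be $r^*$ times this cost vector.

For each selected gadget, list the incidence vectors of $P_1,\dots,P_4,B_p,B_{p'}$. For each free arc $a$ on one of these paths $P$, also list $\chi^P+\chi^{\{a\}}$. Counted with repetitions, the list has at most $72M$ entries. Let $X$ be the set of entries and $x^*$ the average of the list. For $c\in\mathbb R^A$, put $\xi(p):=c_{(s,p^1)}$, and define $d$ by $\rho(c):=\xi(z_0)-\xi(o_0)$. Then (a) and (c) hold.

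For (b), let $c$ be integral and $\mu:=\min_{x\in X}c^Tx$. Call $c^Tx-\mu$ the *surplus* of an entry $x$. For a free arc $a$ on $P$, the value $|c_a|$ is at most the sum of the surpluses of $\chi^P$ and $\chi^P+\chi^{\{a\}}$. Each listed path has at most two free arcs. So the cost $\bar c(P)$ of its non-free arcs differs from $\mu$ by at most three times the total surplus of its entries. Moreover,
$$\xi(p)-\xi(q)-\xi(p')+\xi(q')=\bar c(P_3)+\bar c(P_4)+\bar c(B_p)-\bar c(P_1)-\bar c(P_2)-\bar c(B_{p'}).$$
Summing over the gadgets gives $\operatorname{res}(\xi)\le216M\operatorname{sl}(c)$. Lemma 2.2 now yields (b). $\square$

The vector $b$ enters only the analysis. The digraph itself contains the gadgets for both (3a) and (3b).

### 3.2 Lower bounds

**Theorem 3.1.** *There are constants $C,\gamma>0$ such that the following holds for all $k\ge4$.*

(a) *For $m\ge Ck$, there is an explicit acyclic digraph $H$ with at most $m$ nodes and at most $m$ arcs that has this property. Let $D\supseteq H$, and let $Q\subseteq\mathbb R^A$ be a rational polyhedron described by inequalities whose left-hand sides have integer coefficients of absolute value at most $2^{\gamma m}$. Assume $Q\supseteq\mathcal P^{\le k}(D)$ if $k\ge5$, and $Q\supseteq\operatorname{dmt}(D)$ if $k=4$. Then*
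$$Q^{(j)}\not\subseteq\operatorname{dmt}(D)\qquad\text{for all }j\le\gamma km .$$

(b) *For every integer $r\ge k^C$, some acyclic digraph with $O(k+\log r)$ arcs has a covering inequality with right-hand side at most $r$ and depth at least $\gamma k\ln r$.*

*Proof.* Take the data of Proposition 3.1. Suppose that $Q\supseteq X$ is described with integer coefficients of absolute value at most $B\ge1$, where $4kB\le R$. Put $\varepsilon:=\kappa/(4MB)\le\theta$.

Every defining inequality $c^Tx\ge\delta$ of $Q$ has $\rho(c)\le4kB$. By (1), $\varepsilon\rho(c)\le\operatorname{sl}(c)$, so $x^*+\varepsilon d\in Q$. Lemma 2.1 provides numbers
$$\varepsilon_j\ge\frac{\kappa}{4MB}\exp\Big(-\frac{j}{\kappa k}\Big)\quad\text{with}\quad x^*+\varepsilon_jd\in Q^{(j)}\ \text{ whenever }\ \varepsilon_j\ge\frac{\kappa k}{R}. \tag{6}$$

(a) Choose $M=\Theta(m)$ such that $H:=H(k,M)$ has the required size. If $C$ is large, then $M\ge k$ and $M$ exceeds any prescribed constant. Take $B:=2^{M/10}$, so that $4kB\le R$. For $j\le\kappa kM/20$ we have
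$$\varepsilon_j\ge\frac{\kappa\,2^{-M/5}}{4M}\ge\frac{\kappa k}{R}.$$
By (6), $Q^{(j)}$ contains $x^*+\varepsilon_jd$, and this point violates $c^{*T}x\ge r^*$.

(b) Let $M:=\max\{k,20,4\lceil\log_2r\rceil+4\}$, so that $R\ge r$. Take $D:=H(k,M)$, $Q:=\mathcal J(D)$, and $B:=1$. If $C$ is large and $j\le\frac14\kappa k\ln r$, then $\varepsilon_j\ge r^{-1/2}\ge\kappa k/R$. Hence $\bar x:=x^*+\varepsilon_jd$ lies in $Q^{(j)}$. Also $\bar x\ge0$ and $\bar x(A)\le3k$.

Put $q:=\lfloor r/r^*\rfloor$, and round $qc^*$ up entrywise. Then $\lceil qc^*\rceil^Tx\ge qr^*$ is a covering inequality. For large $C$, it is violated by $\bar x$, since
$$\lceil qc^*\rceil^T\bar x\le qr^*-qr^{-1/2}+3k<qr^*.\qquad\square$$

### 3.3 Matching upper bounds

**Theorem 3.2.** *Let $k\ge4$, and let $D=(V,A)$ have $m$ arcs.*

(a) *A covering inequality with right-hand side $r\ge1$ has depth at most $4k\lceil\log_2r\rceil$.*

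(b) *Its depth is also at most $192km+2m+4\lceil\log_8r\rceil+4$.*

(c) *The rank of $\mathcal J(D)$ is at most $\min\{200km,\ 8k(k+1)|V|\}$. If $D$ is acyclic, the rank of $\mathcal F(D)$ exceeds that of $\mathcal J(D)$ by at most 1.*

*Proof.* (a) Let $Q$ be an iterated closure of $\mathcal J(D)$ that satisfies all covering inequalities with right-hand side at most $h$, for an integer $h\ge1$. It suffices to show that $Q^{(4k)}$ satisfies every covering inequality $c^Tx\ge r$ with $r\le2h$.

For $U\subseteq\operatorname{supp}(c)$ and integers $\delta\ge0$, let $I(U,\delta)$ be the covering inequality
$$c_U^Tx\ge\beta,\qquad\text{where }\beta:=r-\delta-c(U).$$
If $|U|+\delta\ge2k$, every short path $P$ satisfies
$$c_U(P)=c(P)-c(U)+c(U\setminus P)\ge r-c(U)+|U|-k\ge\beta+k .$$
Then $\lfloor c_U/2\rfloor^Tx\ge\lceil\beta/2\rceil$ is a covering inequality with right-hand side at most $h$. It holds on $Q$ and implies $I(U,\delta)$.

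By Lemma 2.3, $I(U,\delta)$ follows in two rounds from $I(U,\delta+1)$ and the inequalities $I(U\cup\{a\},\delta)$ with $a\in\operatorname{supp}(c)\setminus U$. Downward induction on $|U|+\delta$ yields $I(\emptyset,0)$ after $4k$ rounds.

(b) Let the inequality be $c^Tx\ge r$. Apply Lemma 2.5 to $\sigma:=c/r$, and let $\tau_i$ attain $\delta_i$. For $i^*:=\lceil\log_8r\rceil$, choose $\tau_{i^*}$ to be a multiple of $r$; here $\delta_{i^*}=0$.

Let $w^i\ge0$ be obtained by rounding each entry of $\tau_i\sigma$ to a nearest integer, and let $\chi^i$ be the incidence vector of its support. Consider the pair
$$\Gamma_i(\beta):\qquad (w^i)^Tx\ge\beta,\qquad (w^i-\chi^i)^Tx\ge\beta-k .$$
Both are covering inequalities for all integers $\beta\le\beta_i:=\lceil\tau_i-k\delta_i\rceil$. The second one allows us to charge rounding errors to $k$ arcs instead of $m$.

Put $\lambda:=\tau_{i+1}/\tau_i\in[4,16]$ and $\eta:=\delta_{i+1}+\lambda\delta_i$. Then $1+\eta\le\lambda$. Checking arcs inside and outside the support of $w^i$ separately, we obtain
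$$w^{i+1}\ge\lambda w^i-\eta\chi^i,\qquad w^{i+1}-\chi^{i+1}\ge\lambda w^i-(1+\eta)\chi^i .$$
Both right-hand sides are nonnegative combinations of $w^i$ and $w^i-\chi^i$. Hence $\Gamma_i(\beta_i)$ and $x\ge0$ imply $\Gamma_{i+1}(\beta')$, where
$$\beta':=\lambda\beta_i-\eta k\ \ge\ \tau_{i+1}-k\delta_{i+1}-2\lambda k\delta_i\ >\ \beta_{i+1}-1-32k\delta_i .$$

By raising the parameter one unit at a time, a derivation passes from $\Gamma_i(\beta_i)$ to $\Gamma_{i+1}(\beta_{i+1})$ in at most $32k\delta_i+2$ steps. Since $\beta_0\le2$, it reaches $\Gamma_0(\beta_0)$ in at most two steps. By Lemma 2.5, it reaches $\Gamma_{i^*}(\beta_{i^*})$ in at most $96km+2i^*+2$ steps. The first member of this pair is a positive multiple of $c^Tx\ge r$, so Lemma 2.4 gives the bound.

(c) By blocking duality, $\operatorname{dmt}(D)$ is described by $x\ge0$ and the inequalities $\sigma^Tx\ge1$, where $\sigma$ ranges over the vertices of
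$$\mathcal B:=\{\sigma\ge0:\ \sigma(P)\ge1\text{ for all short paths }P\}.$$
Each defining row is a 0/1-vector with at most $k$ ones. By Cramer's rule and Hadamard's inequality, a vertex has a common denominator $r\le k^{m/2}$. Part (b) gives the bound $200km$.

For the second bound we use potentials, as in [10]. Consider the polyhedron in the variables $\sigma\ge0$ and $\pi\in[0,1]^{V\times\{0,\dots,k\}}$ given by
$$\pi_{s0}=0,\qquad\pi_{tk}=1,\qquad\pi_{v\ell}\le\pi_{v,\ell-1},\qquad\sigma_{uv}\ge\pi_{v\ell}-\pi_{u,\ell-1}.$$
Its projection is $\mathcal B$. One inclusion follows by summing along a path. For the other, take the Moore–Bellman–Ford distances truncated at 1. The polyhedron is pointed, so each vertex of $\mathcal B$ is the image of a vertex.

In a nonsingular system defining that vertex, each row contains at most one $\sigma$-variable, with coefficient 1. Eliminating these variables leaves an integer system in $(k+1)|V|$ unknowns whose rows have $\ell_1$-norm at most 4. Thus we can take $r\le4^{(k+1)|V|}$, and (a) gives the bound $8k(k+1)|V|$.

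Finally, let $D$ be acyclic. Any $x\in\mathcal F(D)$ is a convex combination of $(s,t)$-paths, at least one of which is short. So $x(F)>0$ whenever $F$ meets all short paths. By compactness, $\mathcal F(D)^{(1)}\subseteq\mathcal J(D)$. Moreover, $\mathcal F(D)\cap\operatorname{dmt}(D)=\mathcal P^{\le k}(D)$, since $D$ has no nonzero nonnegative circulation. This proves the last assertion. $\square$

**Corollary 3.1.** *Let $k\ge4$ and $m,n\ge Ck$.*

(a) *Over digraphs with at most $m$ arcs, the largest rank of $\mathcal J(D)$ is $\Theta(km)$. For $k\ge5$, the same holds for $\mathcal F(D)$ over acyclic digraphs.*

(b) *The rank of $\mathcal J(D_n)$, with or without the shifting inequalities added, lies between $\gamma kn$ and $8k(k+1)(n+2)$.*

*Proof.* Combine Theorems 3.1 (a) and 3.2 (c). For (b), embed the digraph $H$ for $m=n$ into $D_n$, and note that $n\le2^{\gamma n}$ if $C$ is large. $\square$

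For $k=\lfloor m/C\rfloor$, the flow relaxation therefore reaches the largest order allowed by Fact 2, although it has only $O(m)$ constraints with coefficients $0,\pm1$.

## 4 Concluding remarks

The thresholds on $k$ in Theorem 3.1 (a) cannot be lowered. For $k\le3$, each arc of $D_n$ has at most one copy in the dynamic programming digraph of [10]. Thresholding a $\pi$-vector then decomposes its inequality into 0/1-inequalities, so $\mathcal J(D_n)$ has rank 0; compare [5]. For $k=4$, the walk polytope has a complete $0/\pm1$-description [6], so the stronger hypothesis on $Q$ is needed.

Above these thresholds, Theorem 3.1 limits every extension of the classifications in [10] to larger coefficients. Even if all facets on $D_n$ with coefficients up to $2^{\gamma n}$ were known, $\Omega(kn)$ rounds would remain for $n\ge Ck$. This concerns the arc space only, since the dynamic programming formulation is integral from the outset.

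Two questions remain open. For growing $k$, we have located the rank of $\mathcal J(D_n)$ only between the orders $kn$ and $k^2n$. Also, for the chain polytope itself, as opposed to its dominant, our upper bound covers only acyclic digraphs.
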